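\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}

\title{Instance-Optimal Sparse PCA and the\\ Computational Price of General Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse PCA we estimate the sparse top eigenvector $v$ of a covariance $\Sigma$ from samples. Kumar, Sarkar, Tian and Zhang showed that several algorithms designed for spiked identity covariances fail for general $\Sigma$, and gave one that does not. We ask whether general covariances are harder for \emph{all} efficient algorithms, and show that they are.

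Assuming the planted clique conjecture, we determine the polynomial-time sample complexity for every decay profile of an $s$-sparse $v$ and every inverse-polynomial or larger eigengap $\gamma\le 1/\log s$. It is $\widetilde\Theta(s/(\gamma^2\|v\|_\infty^2))$, and a thresholded Oja iteration attains it. Consequently, there are spiked instances solvable efficiently from $\widetilde O(s)$ samples that need $\widetilde\Omega(s^{3/2})$ samples once the noise variance is \emph{lowered} in a single direction.

We then treat each vector $v$ individually, without assuming exact sparsity. At constant eigengap we give an explicit formula for the sample complexity, a polynomial-time algorithm attaining it, and a statistical query lower bound that matches up to logarithms and a constant smoothing parameter. For some vectors the two models need $\widetilde O(s)$ and $\widetilde\Omega(s^2)$ samples.
\end{abstract}

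\section{Introduction}

When the top principal component $v\in\R^d$ of a distribution has $s$ nonzero entries, exhaustive search estimates it from about $s\log d$ samples \cite{VL12}. Polynomial-time algorithms use about $s^2\log d$ samples \cite{JL09,VCLR13}, and the planted clique conjecture indicates that the quadratic loss is necessary \cite{BR13,WBS16,GMZ17}. The hard vectors in these reductions are flat: their nonzero entries have equal magnitude. For vectors whose entries decay, the answer may be smaller. We show that it then depends on what is assumed about the rest of the covariance.

\textbf{Two models.} In both models below we receive i.i.d.\ samples from a $1$-sub-Gaussian distribution with covariance $\Sigma$. An algorithm \emph{succeeds} if, with probability at least $\frac23$, it outputs a unit vector $\hat v$ with $\ip{\hat v}{v}^2\ge 0.9$.

\begin{model}[Spiked identity model]\label{m:spiked}
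$\Sigma=\lambda I+\theta vv^\top$, where $v$ is a unit vector, $\theta\ge\gamma$, and $\lambda$ is known.
\end{model}

\begin{model}[General model]\label{m:general}
$\Sigma$ has unit top eigenvector $v$, and $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\gamma$.
\end{model}

Kumar, Sarkar, Tian and Zhang \cite{KSTZ26} showed that diagonal thresholding, covariance thresholding and a greedy correlation heuristic all fail under Model~\ref{m:general}. They also showed that a restarted version of the truncated power method \cite{YZ13} succeeds with $\widetilde O(s^2/\gamma^6)$ samples when $\lambda_1=\Theta(1)$.

\textbf{The semi-random view.} As emphasized in \cite{KSTZ26}, Model~\ref{m:general} arises from Model~\ref{m:spiked} when an adversary may reduce the noise orthogonal to $v$. Such a change looks helpful. It defeats particular algorithms, but in the worst case over $v$ a more careful algorithm restores the old rate $s^2$. This leaves the basic question about the model open.
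\[
\text{\emph{How many samples do efficient algorithms need under Model~\ref{m:general}, and is it more than under Model~\ref{m:spiked}?}}
\]

\subsection{Contributions}

Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the magnitudes of the entries of $v$, and let
\[
m_j(v):=\big(v_{(1)}^2+\dots+v_{(j)}^2\big)^{1/2}.
\]
A \emph{profile} is a nonnegative, nonincreasing unit vector $a\in\R^s$. The vectors with profile $a$ are
\[
\calV(a):=\Big\{v\in\R^d:\ \|v\|_2=1,\ \nnz(v)\le s,\ 10^{-4}\le \tfrac{m_j(v)}{m_j(a)}\le 10^4\text{ for all }j\le s\Big\}.
\]

\textbf{The threshold for every profile.} Under Model~\ref{m:general}, only the largest entry of the profile matters.

\begin{theorem}[Informal, see Theorems~\ref{t:pc} and~\ref{t:oja}]\label{t:inf1}
Assume the planted clique conjecture. For every profile $a$ and every $s^{-O(1)}\le\gamma\le1/\log s$, the number of samples that polynomial-time algorithms need to succeed on $\calV(a)$ under Model~\ref{m:general} is
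\[
\widetilde\Theta\Big(\frac{s}{\gamma^2a_1^2}\Big).
\]
The upper bound is unconditional, holds for all $\gamma$, and uses no convex programming. The lower bound holds for Gaussian data whose covariance is a spiked identity with one noise eigenvalue lowered.
\end{theorem}

Under Model~\ref{m:spiked}, algorithms can use the whole profile, and $\widetilde O(\gamma^{-2}\max_j j/m_j^4)$ samples suffice (\cite{XWE25}; see Proposition~\ref{p:spiked}). For the power law $m_j(a)^2=(j/s)^{1-\alpha}$ with $0\le\alpha<1$, we obtain the following sample sizes, in units of $\gamma^{-2}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & general $\alpha$ & $\alpha=\frac12$\\
\midrule
Exhaustive search, either model & $\widetilde O(s)$ & $\widetilde O(s)$\\
Polynomial time, Model~\ref{m:spiked} & $\widetilde O(s^{\max\{1,\,2-2\alpha\}})$ & $\widetilde O(s)$\\
Polynomial time, Model~\ref{m:general} & $\widetilde\Theta(s^{2-\alpha})$ & $\widetilde\Theta(s^{3/2})$\\
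\bottomrule
\end{tabular}
\end{center}
The models are polynomially separated for every $0<\alpha<1$. For $\alpha\ge\frac12$, the helpful adversary creates a statistical-computational gap in a problem that had none.

The mechanism is simple. Let $w:=\mathrm{sign}(v)/\|v\|_1$, so that $v-w\perp v$. Lowering the variance along $v-w$ replaces the spike $vv^\top$ by
\begin{equation}\label{e:ranktwo}
vv^\top-(v-w)(v-w)^\top=vw^\top+wv^\top-ww^\top .
\end{equation}
The top eigenvector is unchanged. However, the largest entry drops from $\|v\|_\infty^2$ to at most $2\|v\|_\infty/\|v\|_1$, because the correlations among the large coordinates cancel.

\textbf{The threshold for every vector.} A class $\calV(a)$ contains vectors of different difficulty, so we also study a single vector $v$, known up to a permutation of its coordinates. For $c\in(0,\frac12]$ define
\begin{equation}\label{e:N}
\Lambda_v(\epsilon):=\min\{\|y\|_1:\|v-y\|_2\le\epsilon\},\qquad
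N_c(v):=\min_{j:\,v_{(j)}>0}\Big(\frac{\Lambda_v(c\,m_j(v))}{v_{(j)}}\Big)^2 .
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{t:sq} and~\ref{t:matrix}]\label{t:inf2}
For every constant $\gamma$ there is a constant $c$ such that, for every unit vector $v$, a polynomial-time algorithm succeeds under Model~\ref{m:general} with $\widetilde O(N_c(v))$ samples. Conversely, for every constant $c$ there is a constant $\gamma$ such that, for every $v$ with $d\ge8\,\nnz(v)^2$, statistical query algorithms with polynomially many queries need sample parameter $\widetilde\Omega(N_c(v))$.
\end{theorem}

We always have $N_c(v)\le\min\{\|v\|_1^2/\|v\|_\infty^2,\ 4\Lambda_v(c/2)^4\}$. The first quantity is the rate of our restarted power method. The second is the $s^2$ rate of the semidefinite relaxation, with $s$ replaced by an effective sparsity. There are vectors for which $N_c(v)$ is polynomially smaller than both. The algorithm runs the power method on the whole identity matrix, and denoises each iterate under an operator norm constraint.

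\textbf{Scope.} The planted clique reduction needs $\gamma\le1/\log s$. At constant gap our lower bounds are for statistical query algorithms only. In Theorem~\ref{t:inf2}, the two directions use different values of $c$ for a given $\gamma$, and we do not determine the sharp dependence on $\gamma$.

\subsection{Related work}

\textbf{Algorithms for Model~\ref{m:spiked}.} Cai, Xian and Ying \cite{CXY25} showed that one large entry of $v$ reduces the sample complexity. Xu, Wang and Eldar \cite{XWE25} gave a bound that depends on the whole energy profile. Theorem~\ref{t:inf1} says that the first improvement survives under Model~\ref{m:general} and the second does not.

\textbf{Algorithms for Model~\ref{m:general}.} The semidefinite relaxation uses $O(s^2\gamma^{-2}\log d)$ samples \cite{VCLR13}. From \cite{KSTZ26} we take the restarts from all basis vectors, the use of fresh samples at each step, and the final selection by Rayleigh quotient. Their argument already starts from the largest coordinate of $v$, so at constant gap the upper bound in Theorem~\ref{t:inf1} is close to implicit there. The optimal factor $\gamma^{-2}$ needs a different iteration. Ours combines Oja's rule \cite{Oja82} with the lazy thresholding of dual averaging \cite{Xiao10}, and its potential is modeled on exponentiated gradient methods \cite{KW97}. Kumar and Sarkar \cite{KS24} threshold Oja's algorithm once, at the end. Iakovidis and Pensia \cite{IP26} show that the method of \cite{KSTZ26} can fail when the top eigenvector is not sparse.

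\textbf{Computational lower bounds.} Reductions from planted clique to flat spikes appear in \cite{BR13,WBS16,GMZ17,BBH18}. We use the standard map from edges to Gaussians \cite{MW15,BBH18}. Our hard instance is a sparse canonical correlation model, a problem first connected to planted clique in \cite{GMZ17}. Lemma~\ref{l:sq} applies the average correlation method of \cite{FGRVX17}.

\textbf{The cost of robustness.} A helpful adversary shifts the information-theoretic threshold of the stochastic block model \cite{MPW16}, and raises the memory needed to detect planted bicliques \cite{GHPS26}. For sparse PCA, \cite{dKNS20} gives algorithms and hardness evidence when the samples are perturbed adversarially. To our knowledge, no separation between Models~\ref{m:spiked} and~\ref{m:general} was known for polynomial-time algorithms.

\section{Preliminaries}

\textbf{Notation.} For a matrix, $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides factors polylogarithmic in $d/\gamma$, and $d\ge3$. A vector $x$ is $1$-sub-Gaussian if $\E e^{\ip ux}\le e^{\|u\|_2^2/2}$ for all $u$; its covariance then satisfies $\Sigma\preceq I$. We write $\widehat\Sigma$ for the average of $xx^\top$ over a batch. Algorithms use real arithmetic and can draw Gaussians.

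\textbf{Concentration facts.} Let $\|\cdot\|_{\psi_1}$ be the sub-exponential norm.

\begin{fact}[Sections 2.7--2.8, \cite{Ver18}]\label{f:subexp}
Let $x$ be $1$-sub-Gaussian and fix $u,u'\in\R^d$.
\begin{enumerate}
\item $\|\ip ux\ip{u'}x\|_{\psi_1}\le C\|u\|_2\|u'\|_2$.
\item For $\nu\le1$, a batch of $C\nu^{-2}\log(2/\beta)$ samples satisfies $|u^\top(\widehat\Sigma-\Sigma)u'|\le\nu\|u\|_2\|u'\|_2$ with probability at least $1-\beta$.
\item If $\|\xi\|_{\psi_1}\le1/C$, then $\E e^\xi\le1+\E\xi+C\|\xi\|_{\psi_1}^2$.
\end{enumerate}
\end{fact}

\begin{fact}[Chevet's inequality, Theorem 8.7.1, \cite{Ver18}]\label{f:chevet}
If $Z$ has $n$ rows and independent $\calN(0,1)$ entries, then $\E\|Z\,\mathrm{diag}(\omega)\|_\op\le C(\sqrt n\|\omega\|_\infty+\|\omega\|_2)$.
\end{fact}

\textbf{Selection.} Throughout, $\delta:=\gamma/200$. Call $u$ \emph{good} if $u^\top\Sigma u>(\lambda_1-10\delta)\|u\|_2^2$. It is enough for an algorithm to produce a list containing a good vector.

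\begin{lemma}\label{l:select}
Under Model~\ref{m:general}, suppose a list of $\ell\ge2$ vectors contains a good one. Normalize its nonzero members, and let $\hat v$ maximize $u^\top\widehat\Sigma u$ among them, for a fresh batch of $C\gamma^{-2}\log\ell$ samples. Then $\ip{\hat v}v^2\ge0.9$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:subexp}, every quadratic form is estimated within $5\delta$ with probability $0.99$. Then $\lambda_1-\frac\gamma{10}\le\hat v^\top\Sigma\hat v\le\lambda_1-\gamma(1-\ip{\hat v}v^2)$.
\end{proof}

\textbf{Models of hardness.} We use the planted clique conjecture in its usual form \cite{BBH18}.

\begin{conjecture}\label{c:pc}
Let $s\to\infty$ and $s=o(\sqrt p)$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(p,\frac12)$ from $G(p,\frac12)$ with a clique planted on $s$ uniformly random vertices.
\end{conjecture}

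A statistical query algorithm with sample parameter $n$ sees the distribution only through the oracle $\VSTAT(n)$ \cite{FGRVX17}. Given $f:\R^d\to[0,1]$ with mean $q$, the oracle may return any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$.

\section{Counterexamples}

We now construct covariances that defeat whole classes of algorithms.

\subsection{Polynomial-time algorithms}

\begin{theorem}\label{t:pc}
Assume Conjecture~\ref{c:pc}. Let $s\to\infty$, and let the profile $a\in\R^s$ and the parameters $d,\gamma,n$ be computable in time $\mathrm{poly}(s)$, with
\[
s^2\log s\le d\le s^{O(1)},\qquad s^{-O(1)}\le\gamma\le\frac1{\log s},\qquad n\le\frac{s}{\gamma^2a_1^2\log^2s}.
\]
No polynomial-time algorithm succeeds with $n$ samples on all distributions $\calN(0,\Sigma)$ with
\begin{equation}\label{e:hard}
\Sigma=\tfrac12I+\theta_1vv^\top-\theta_2v'v'^\top,\qquad v\in\calV(a),
\end{equation}
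where $v'\perp v$ is a unit vector, $\gamma\le\theta_1\le C\gamma$, and $0\le\theta_2\le\theta_1$.
\end{theorem}

The reduction uses a block of the adjacency matrix as the coefficient matrix of a regression with independent Gaussian regressors. The profile is written into the regressor side. Its large coordinates are therefore uncorrelated with one another, as in \eqref{e:ranktwo}.

\begin{proof}
Suppose such an algorithm exists. We build a test for a planted $s$-clique in a graph on $p:=\lceil s^2\sqrt{\log s}\rceil$ vertices.

\emph{Step 1: assigning weights.} Let $L$ be the largest integer with $2^L\le s/1000$. Fix a set $Q$ of $\lfloor p/2\rfloor$ vertices. Among the others, fix disjoint sets $P_0,\dots,P_L$ with $|P_\ell|=\lceil100\cdot2^\ell p/s\rceil$, and let $P$ be their union. Give each $i\in P_\ell$ the weight $b_i:=a_{2^\ell}$. Since $\sum_\ell2^\ell a_{2^\ell}^2\le2$, we have
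\begin{equation}\label{e:b}
\|b\|_\infty=a_1,\qquad \|b\|_2^2\le 202\,p/s.
\end{equation}

Let $K$ be the planted clique. The count $|K\cap P_\ell|$ is hypergeometric. Its mean lies in $[100\cdot2^\ell,101\cdot2^\ell]$, and its variance is at most its mean. By Chebyshev's inequality and a union bound, for large $s$ the following holds with probability at least $0.9$:
\begin{equation}\label{e:counts}
50\cdot2^\ell\le|K\cap P_\ell|\le200\cdot2^\ell\ \text{ for all }\ell,\qquad |K\cap Q|\ge s/4.
\end{equation}
Fix such a $K$, and let $\bar u$ be $b$ with the entries outside $K$ set to zero. By \eqref{e:counts}, $\bar u_{(j)}\le a_{\lceil j/400\rceil}$ for all $j\le s$, and $\bar u_{(j)}\ge a_j$ for $j\le2^{L+1}-1$. Moreover $2^{L+1}-1\ge s/2000$, and $m_j(a)^2/j$ is nonincreasing. Hence
\begin{equation}\label{e:ubar}
\tfrac1{2000}\,m_j(a)^2\le m_j(\bar u)^2\le400\,m_j(a)^2\qquad\text{for all }j\le s.
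\end{equation}

\emph{Step 2: from edges to Gaussians.} Let $\kappa:=1/(10\sqrt{\log p})$, and let $g_t$ be the density of $\calN(t,1)$. For each pair in $P\times Q$, draw from $g_\kappa$ if the pair is an edge. Otherwise draw from the density proportional to $(2g_0-g_\kappa)_+$. We have $\int(g_\kappa-2g_0)_+\le\Pr[\calN(\kappa,1)>\frac{\log2}\kappa]\le p^{-3}$. So a pair that is an edge with probability $\frac12$ yields $\calN(0,1)$ up to total variation $O(p^{-3})$. Up to total variation $o(1)$, we obtain
\[
M=\kappa\,\mathbf 1_{K\cap P}\mathbf 1_{K\cap Q}^\top+G\in\R^{P\times Q},
\]
where $G$ has independent $\calN(0,1)$ entries.

\emph{Step 3: from the matrix to samples.} Let $D:=\frac{200\gamma}{\kappa\sqrt s}\,\mathrm{diag}(b)$. Draw standard Gaussian matrices $Z\in\R^{n\times P}$ and $G'\in\R^{n\times Q}$. By Fact~\ref{f:chevet} and \eqref{e:b},
\[
\E\|ZD\|_\op\le\frac{C\gamma}{\kappa\sqrt s}\Big(\sqrt n\,a_1+\sqrt{p/s}\Big)=O\big(\log^{-1/2}s+\gamma\log^{3/4}s\big)=o(1).
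\]
Report ``no clique'' if $\|ZD\|_\op>1$, which has probability $o(1)$. Otherwise set
\[
X:=ZDM+(I-ZD^2Z^\top)^{1/2}G'.
\]
Given $Z$, the matrix $ZDG+(I-ZD^2Z^\top)^{1/2}G'$ has independent $\calN(0,1)$ entries. Thus, up to total variation $o(1)$, the rows of $(Z\ \ X)$ are independent copies of
\[
\big(z,\ \theta\ip uz\,w+\xi\big),\qquad
u:=\frac{\bar u}{\|\bar u\|_2},\quad w:=\frac{\mathbf 1_{K\cap Q}}{\sqrt{|K\cap Q|}},\quad
\theta:=200\gamma\|\bar u\|_2\sqrt{\frac{|K\cap Q|}s},
\]
where $z$ and $\xi$ are independent standard Gaussian vectors. By \eqref{e:counts} and \eqref{e:ubar}, $2\gamma\le\theta\le4000\gamma$. Pad the rows to dimension $d$ with independent standard Gaussians, and divide by $\sqrt2$.

\emph{Step 4: the covariance has the form \eqref{e:hard}.} View $u$ and $w$ as orthonormal vectors in $\R^d$. Before the division, the covariance is the identity on $\{u,w\}^\perp$. In the basis $(u,w)$ it equals $\big(\begin{smallmatrix}1&\theta\\ \theta&1+\theta^2\end{smallmatrix}\big)$. This matrix has eigenvalues $1+\theta\rho$ and $(1+\theta\rho)^{-1}$, where $\rho:=\frac\theta2+(1+\frac{\theta^2}4)^{1/2}\in[1,2]$. So $\theta_1=\theta\rho/2$ and $\theta_2=\theta_1/(1+\theta\rho)$ lie in the stated ranges.

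The top eigenvector is $v=(u+\rho w)/\sqrt{1+\rho^2}$, which is supported on $K$. It satisfies
\[
m_j(u)/\sqrt5\le m_j(v)\le m_j(u)+m_j(w).
\]
By \eqref{e:ubar}, $m_j(u)/m_j(a)\in[\frac1{900},900]$. Also $m_j(w)\le2\sqrt{j/s}\le2m_j(a)$. Hence $v\in\calV(a)$.

\emph{Step 5: the test.} Run the algorithm, and let $y$ be its output restricted to $Q$. Let $A$ be the $\pm1$ adjacency matrix of the graph induced on $Q$, with zero diagonal. Report ``clique'' if $y^\top Ay\ge s/100$.

The edges inside $Q$ have not been used so far. Conditionally on $y$ and $K$, the statistic therefore has variance at most $2$. With no clique its mean is $0$, so the test reports a clique with probability $o(1)$.

With a clique, \eqref{e:counts} holds and $\ip{\hat v}v^2\ge0.9$ with probability at least $0.6-o(1)$. The angle between $v$ and $w$ is at most $\pi/4$, so in this event $|\ip yw|\ge0.4$. The mean of the statistic is then at least $0.16\,|K\cap Q|-1\ge s/25-1$. The test has advantage $0.6-o(1)$, contradicting Conjecture~\ref{c:pc}.
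\end{proof}

\subsection{Statistical query algorithms}

We first show that a perturbation of the identity with small entries is hard to locate.

\begin{lemma}\label{l:sq}
Let $F\in\R^{s\times s}$ be symmetric with $\|F\|_\op\le\frac12$ and $\|F\|_{\max}\le\tau$. Let $v\in\R^s$ be a unit vector and let $d\ge8s^2$. For an injection $\pi:[s]\to[d]$, let $F_\pi$ and $v_\pi$ be the embedded copies. Suppose an algorithm with access to $\VSTAT(n)$ for $\calN(0,I+F_\pi)$ succeeds in estimating $v_\pi$ for every $\pi$. Then it makes at least $\frac1{50n}\exp(\frac1{3\tau\sqrt n})$ queries.
\end{lemma}
\begin{proof}
Let $\E_0$ denote expectation under $\calN(0,I)$, and let $L_\pi$ be the likelihood ratio of $\calN(0,I+F_\pi)$. A Gaussian integral gives
\[
\chi(\pi,\pi'):=\E_0[L_\pi L_{\pi'}]-1=\det(I-F_\pi F_{\pi'})^{-1/2}-1 .
\]
Suppose the images of $\pi$ and $\pi'$ share $r$ coordinates. Let $H$ be the product of the two $r\times r$ blocks on those coordinates. Then $\Tr((F_\pi F_{\pi'})^l)=\Tr(H^l)$ for all $l\ge1$. Also $\|H\|_\op\le\frac14$ and $\|H\|_*\le\min\{r^2\tau^2,r\}$. Therefore
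\[
\log(1+\chi)=\tfrac12\sum_{l\ge1}\tfrac1l\Tr(H^l)\le\min\{r^2\tau^2,r\}.
\]
Put $r_0:=1/(\tau\sqrt{8n})$. If $r\le r_0$ then $\chi\le\frac1{4n}$. For fixed $\pi$ and uniform $\pi'$ we have $\Pr[r=i]\le(s^2/d)^i/i!\le e^{-2i}/i!$, so $\E[e^r\mathbf 1(r>r_0)]\le e^{1-r_0}$. Thus, for any set $\mathcal B$ containing a fraction $\beta$ of the injections,
\begin{equation}\label{e:avg}
\E_{\pi,\pi'\in\mathcal B}\,\chi(\pi,\pi')\le\frac1{4n}+\frac{e^{1-r_0}}\beta .
\end{equation}

Fix a query $f$, and write $q_0:=\E_0f$ and $q_\pi:=\E_0[L_\pi f]$. If $q_0$ is not a valid answer for $\pi$, then
\[
\mathrm{Var}_0(f)\le q_0(1-q_0)\le q_\pi(1-q_\pi)+|q_\pi-q_0|\le2n(q_\pi-q_0)^2 .
\]
Let $\mathcal B$ consist of those $\pi$ for which $q_0$ is invalid and $q_\pi-q_0$ has a given sign. If $\mathcal B$ is nonempty then $\mathrm{Var}_0(f)>0$, and Cauchy--Schwarz gives
\[
\frac{\mathrm{Var}_0(f)}{2n}\le\big(\E_{\pi\in\mathcal B}[q_\pi-q_0]\big)^2\le\mathrm{Var}_0(f)\,\E_{\pi,\pi'\in\mathcal B}\,\chi(\pi,\pi').
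\]
By \eqref{e:avg}, $\beta\le11ne^{-r_0}$.

Now draw $\pi$ uniformly and answer every query with $q_0$. If there are $k$ queries, all answers are valid except with probability $22kne^{-r_0}$. The resulting output $\hat v$ is independent of $\pi$, so $\E\ip{\hat v}{v_\pi}^2\le s/d\le\frac18$. By Markov's inequality, $\frac23\le0.14+22kne^{-r_0}$, which gives the claim.
\end{proof}

The main step is to find, for an arbitrary $v$, a matrix with small entries whose top eigenvector is $v$. In \eqref{e:ranktwo}, every coordinate uses the same flat vector $w$. In general, a set of large coordinates with small total mass can be tied to a long tail of comparably small mass. So each coordinate gets its own $w$.

\begin{lemma}\label{l:hide}
Let $v$ be a unit vector and $c\in(0,\frac12]$. Then $N_c(v)\le4\Lambda_v(c/2)^4$. Moreover, there is a symmetric $E$, supported on $\mathrm{supp}(v)\times\mathrm{supp}(v)$, such that
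\[
Ev=v,\qquad -\frac{36}{c^2}\le x^\top Ex\le\frac12\ \text{ for all unit }x\perp v,\qquad \|E\|_{\max}\le\frac4{\sqrt{N_c(v)}}.
\]
\end{lemma}
\begin{proof}
We may assume $v_1\ge\dots\ge v_s>0$ and work in $\R^s$. Write $m_j$, $\Lambda$ and $N$ for $m_j(v)$, $\Lambda_v$ and $N_c(v)$.

Let $j$ be the first index with $m_j\ge\frac12$. Let $r$ be $v$ with its first $j-1$ entries zeroed, so that $\|r\|_2^2\ge\frac34$. If $\|v-y\|_2\le\frac c2$, then $v_j\|y\|_1\ge\ip ry\ge\frac34-\frac14$. Since $\Lambda$ is nonincreasing,
\begin{equation}\label{e:sdp}
N^{-1/2}\ge\frac{v_j}{\Lambda(cm_j)}\ge\frac1{2\Lambda(c/2)^2}.
\end{equation}
This is the first claim.

For $\epsilon\in(0,1)$, choose $t$ so that the clipped vector $r:=\min\{v,t\}$ has norm $\epsilon$. Then $\ip rv=\epsilon^2+t\|v-r\|_1\ge\epsilon^2+t\Lambda(\epsilon)$. Hence $w:=r/\ip rv$ satisfies
\begin{equation}\label{e:w}
\ip wv=1,\qquad 0\le w\le v/\epsilon^2\ \text{ entrywise},\qquad\|w\|_\infty\le1/\Lambda(\epsilon).
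\end{equation}
Let $w^{(i)}$ be this vector for $\epsilon=cm_i/2$. Let $A$ be the matrix whose $i$th row is $v_iw^{(i)}$. Then $Av=v$, and all entries of $A$ lie in $[0,N^{-1/2}]$.

We next bound $\|A\|_\op$. By \eqref{e:w},
\[
0\le(AA^\top)_{ij}=v_iv_j\ip{w^{(i)}}{w^{(j)}}\le\frac4{c^2}\cdot\frac{v_iv_j}{\max\{m_i,m_j\}^2}.
\]
Since $v_j^2=m_j^2-m_{j-1}^2$, comparison with integrals gives
\[
\sum_j\frac{v_iv_j}{\max\{m_i,m_j\}^2}\cdot\frac{v_j}{m_j}
\le\frac{v_i}{m_i^2}\int_0^{m_i^2}z^{-1/2}\,dz+v_i\int_{m_i^2}^\infty z^{-3/2}\,dz=4\,\frac{v_i}{m_i}.
\]
The Schur test with weights $v_j/m_j$ yields $\|A\|_\op\le4/c$.

Finally, let $y:=A^\top v=\sum_iv_i^2w^{(i)}$, and define
\[
E:=A+A^\top+yy^\top-2A^\top A .
\]
As $\ip yv=1$, we get $Ev=v+y+y-2y=v$. For a unit $x\perp v$, write $Ax=\ip yxv+z$ with $z\perp v$. Then
\[
x^\top Ex=2\ip xz-2\|z\|_2^2-\ip yx^2\le\tfrac12 .
\]
Also $x^\top Ex\ge-8/c-32/c^2\ge-36/c^2$. The entries of $yy^\top$ and of $A^\top A=\sum_iv_i^2w^{(i)}w^{(i)\top}$ lie in $[0,\Lambda(c/2)^{-2}]$, which is contained in $[0,2N^{-1/2}]$ by \eqref{e:sdp}. So $E$ is a difference of two matrices with entries in $[0,4N^{-1/2}]$.
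\end{proof}

\begin{theorem}\label{t:sq}
Let $v\in\R^d$ be a unit vector with $d\ge8\,\nnz(v)^2$. Let $\gamma\le1/1600$ and $c:=20\sqrt\gamma$. Suppose an algorithm with access to $\VSTAT(n)$ succeeds on every Gaussian instance of Model~\ref{m:general} whose top eigenvector is a permutation of $v$. Then the number of queries it makes is at least
\[
\frac1{50n}\exp\bigg(\frac1{48}\sqrt{\frac{N_c(v)}{\gamma^2n}}\bigg).
\]
In particular, this number is superpolynomial in $d/\gamma$ when $n\le N_c(v)/(\gamma^2\log^3(d/\gamma))$.
\end{theorem}
\begin{proof}
Let $F:=4\gamma E$, with $E$ from Lemma~\ref{l:hide}. Then $\|F\|_\op\le0.36$ and $\|F\|_{\max}\le16\gamma/\sqrt{N_c(v)}$. The covariance $\frac12(I+F_\pi)\preceq I$ has top eigenvector $v_\pi$ and gap at least $\gamma$. Apply Lemma~\ref{l:sq} after rescaling. For the last sentence, note that $N_c(v)\le4d^2$.
\end{proof}

\section{Main Results}

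We now give algorithms that match the two lower bounds, and then compare the models.

\subsection{Restarted lazy Oja iteration}

A truncated power method needs about $1/\gamma$ steps to double its correlation with $v$, and it pays for truncation and sampling error at each step. Algorithm~\ref{a:oja} instead keeps an untruncated accumulator $z$ and thresholds only the vector that is fed back. Sampling errors then average out across steps.

Let $\phi(r):=\log(1+e^r)$. For a width $h>0$ we use the smooth soft threshold
\[
S_\tau(z):=h\,\phi\Big(\frac{z-\tau}h\Big)-h\,\phi\Big(\frac{-z-\tau}h\Big),
\]
applied entrywise. Since $S_0(z)=z$ and $0\le\phi'\le1$,
\begin{equation}\label{e:S}
|S_\tau(z)-z|\le\tau .
\end{equation}
Below, $C_1$ is a large universal constant, and $c_1$ is a universal constant that is small given $C_1$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\mathsf{LazyOja}(N,\gamma)$}\label{a:oja}
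$h\gets c_1/(\sqrt N\log d)$,\quad $\eta\gets\delta h^2\log d$,\quad $T\gets\lceil2\log(31\sqrt N)/(\eta\delta)\rceil$\;
Draw samples $x_0,\dots,x_{T-1}$, shared by all runs\;
\For{$i\in[d]$ \textup{and} $\mu\in\delta\mathbb Z\cap[0,1]$}{
 $z_0\gets e_i$,\quad $\tau_0\gets h\log d$\;
 \For{$t=0,\dots,T-1$}{
  $u_t\gets S_{\tau_t}(z_t)$. If $\|u_t\|_2>15$, end this run. Otherwise add $u_t$ to the list\;
  $z_{t+1}\gets z_t+\eta(x_tx_t^\top-\mu I)u_t$,\quad $\tau_{t+1}\gets\tau_t+C_1\eta^2\|u_t\|_2^2/h$\;
 }
}
\Return the vector selected from the list by Lemma~\ref{l:select}\;
\end{algorithm}

\begin{theorem}\label{t:oja}
Under Model~\ref{m:general}, let $N\ge\|v\|_1^2/\|v\|_\infty^2$. Algorithm~\ref{a:oja} succeeds using
\[
n=O\Big(\frac N{\gamma^2}\log\frac d\gamma\,\log(2N)\Big)
\]
samples and $\widetilde O(nd^2/\gamma^3)$ time. For $v\in\calV(a)$ we may take $N=O(s/a_1^2)$.
\end{theorem}

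Let $\Psi(r):=\int_{-\infty}^r\phi$. The analysis uses the potential
\[
\Phi_t:=h^2\sum_{j=1}^d\sum_{\pm}\Psi\Big(\frac{\pm z_{t,j}-\tau_t}h\Big).
\]
The slow growth of $\tau_t$ cancels the second-order effect of the noise on $\Phi_t$. This removes the factor $d$ from the usual analysis of Oja's rule.

\begin{lemma}\label{l:pot}
We have $\Phi_0\le1$ and $\|u_t\|_2^2\le2\Phi_t$. If $\|u_t\|_2\le15$, then conditionally on the past,
\[
\E\,\Phi_{t+1}\le\Phi_t+\eta\,u_t^\top(\Sigma-\mu I)u_t .
\]
\end{lemma}
\begin{proof}
We have $\Psi(r)\le e^r$ for all $r$, and $\Psi(r)\le1+r+r^2/2$ for $r\ge0$. So $\Phi_0\le3h^2+h+\frac12\le1$. Since $\phi'\le1$ we have $\phi^2\le2\Psi$, which gives the second claim.

Since $0\le\phi'\le\phi$, we have $\phi(r+\Delta)\le e^\Delta\phi(r)$ for $\Delta\ge0$, and the reverse inequality for $\Delta\le0$. Integrating,
\begin{equation}\label{e:Psi}
\Psi(r+\Delta)-\Psi(r)\le\phi(r)(e^\Delta-1)\qquad\text{for all }r,\Delta\in\R.
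\end{equation}
Put $\sigma:=\eta\|u_t\|_2/h\le c_1$ and $\xi:=\frac\eta h(x_tx_t^\top-\mu I)u_t$. In one step, the arguments of $\Psi$ change by $\pm\xi_j-C_1\sigma^2$. By Fact~\ref{f:subexp}, $\|\xi_j\|_{\psi_1}\le C\sigma$. So $|\E\xi_j|\le\frac12$, and
\[
\E e^{\pm\xi_j}\le1\pm\E\xi_j+C\sigma^2\le(1\pm\E\xi_j)\,e^{C_1\sigma^2}.
\]
Together with \eqref{e:Psi}, this gives
\[
\E\,\Phi_{t+1}-\Phi_t\le h^2\sum_j\sum_\pm\pm\,\phi\Big(\frac{\pm z_{t,j}-\tau_t}h\Big)\E\xi_j=h\ip{u_t}{\E\xi}=\eta\,u_t^\top(\Sigma-\mu I)u_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:oja}]
Let $b:=\|v\|_\infty\ge N^{-1/2}$. After flipping the sign of $v$ if needed, consider a run with $v_i=b$ and $\lambda_1-\mu\in[\delta,2\delta]$. Let
\[
Y_t:=\Phi_t+8\eta\delta\sum_{r<t}\|u_r\|_2^2,\qquad
W_t:=\eta\sum_{r<t}v^\top(x_rx_r^\top-\Sigma)u_r .
\]
Let $t^\star$ be the first time at which $u_t:=S_{\tau_t}(z_t)$ is good, or $Y_t>100$, or $t=T$.

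For $t<t^\star$ we have $\|u_t\|_2^2\le200$ and $u_t^\top(\Sigma-\mu I)u_t\le-8\delta\|u_t\|_2^2$. By Lemma~\ref{l:pot}, $Y$ stopped at $t^\star$ is a nonnegative supermartingale with $Y_0\le1$. Hence $Y_{t^\star}\le100$ with probability at least $0.99$, and $\E\sum_{r<t^\star}\|u_r\|_2^2\le1/(8\eta\delta)$.

The process $W$ stopped at $t^\star$ is a martingale. By Fact~\ref{f:subexp},
\[
\E W_{t^\star}^2\le C\eta/\delta=Ch^2\log d\le Cc_1^2b^2 .
\]
By Doob's inequality, $\max_{t\le t^\star}|W_t|\le b/4$ with probability at least $0.99$.

Assume both events, and let $t\le t^\star$. Since $Y_t\le100$,
\[
\tau_t\le(1+13C_1)\,h\log d\le\frac1{4\sqrt N}\le\frac b{4\|v\|_1}.
\]
By \eqref{e:S} and the update rule,
\[
\ip v{u_t}\ge\ip v{z_t}-\frac b4=\frac{3b}4+W_t+\eta(\lambda_1-\mu)\sum_{r<t}\ip v{u_r}.
\]
Induction on $t$ gives $\ip v{u_t}\ge\frac b2(1+\eta\delta)^t$. The right side exceeds $15$ at $t=T$, whereas $\|u_{t^\star}\|_2\le\sqrt{200}$. So $t^\star<T$. As $Y_{t^\star}\le100$, the vector $u_{t^\star}$ is good, and it is on the list.

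The list has $O(dT/\gamma)$ members, so Lemma~\ref{l:select} gives the stated sample bound. Each member costs $O(d)$ time to compute and $\widetilde O(d/\gamma^2)$ time to evaluate.
\end{proof}

\subsection{Arbitrary eigenvectors}

Suppose $v$ has a long tail of $\ell_2$ mass $\epsilon>\|v\|_\infty$. Then the truncation error on the tail can exceed the initial correlation of every restart. A start at the normalized top $j$ entries of $v$ would have the larger correlation $m_j(v)$, but we cannot enumerate such starts. Algorithm~\ref{a:matrix} follows all of them at once. It treats the $d$ restarts as the columns of one matrix $U_t$ and keeps the error bounded in operator norm. Every linear combination of the restarts is then itself a controlled run.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\mathsf{MatrixPower}(N,\gamma)$}\label{a:matrix}
$\rho\gets1-\delta$,\quad $\tau\gets\delta/(8\sqrt N)$,\quad $T\gets\lceil\delta^{-1}\log(9\sqrt N/\delta)\rceil$\;
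Form $\widehat\Sigma_0,\dots,\widehat\Sigma_{T-1}$ from disjoint batches of $C(\delta\tau)^{-2}\log(dT)$ samples\;
\For{$\mu\in\delta\mathbb Z\cap[0,1]$}{
 $B_0\gets I$,\quad $L_0\gets0$\;
 \For{$t=0,\dots,T-1$}{
  Add the columns of $L_t$ to the list\;
  $U_t\gets B_t+L_t$,\quad $Y_t\gets(\widehat\Sigma_t+(1-\mu)I)\,U_t$\;
  Find $B_{t+1},L_{t+1}$ with $\|B_{t+1}\|_\op\le\rho^{t+1}$, $\|L_{t+1}\|_F\le\rho^{t+1}/\delta$ and $\|B_{t+1}+L_{t+1}-Y_t\|_{\max}\le\tau\rho^t$. If none is found, end this run\;\label{line:feas}
 }
}
\Return the vector selected from the list by Lemma~\ref{l:select}\;
\end{algorithm}

\begin{theorem}\label{t:matrix}
Under Model~\ref{m:general}, let $v$ be any unit vector, $c:=10^{-6}\gamma^2$, and $N\ge\max\{1,N_c(v)\}$. Algorithm~\ref{a:matrix} succeeds using $O(N\gamma^{-5}\log^2(dN/\gamma))$ samples and $\mathrm{poly}(d,N,1/\gamma)$ time.
\end{theorem}
\begin{proof}
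Consider a run with $\lambda_1-\mu\in[0,\delta]$. Let $M:=\Sigma+(1-\mu)I\succeq0$. Then $Mv=\lambda v$ with $\lambda\in[1,1+\delta]$, and $M_\perp:=M-\lambda vv^\top$ has $\|M_\perp\|_\op\le1-2\delta$.

The constraints give $\|U_t\|_\op\le2\rho^t/\delta$, and $U_t$ is independent of $\widehat\Sigma_t$. By Fact~\ref{f:subexp}, with probability at least $0.99$, every step that is reached satisfies
\begin{equation}\label{e:noise}
\|Y_t-MU_t\|_{\max}\le\tfrac12\tau\rho^t .
\end{equation}
Assume this. Suppose for contradiction that no column added to the list in this run is good.

\emph{The run does not end early.} If $u$ is not good, then
\[
\|Mu\|_2^2\le(1+\delta)\,u^\top Mu\le(1+\delta)(1-9\delta)\|u\|_2^2\le(1-3\delta)^2\|u\|_2^2 .
\]
Hence $\|ML_t\|_F\le(1-3\delta)\rho^t/\delta$. Write $MU_t=B'+L'$, where $B':=M_\perp B_t$ and $L':=\lambda vv^\top B_t+ML_t$. Then
\[
\|B'\|_\op\le\rho^{t+1}-\delta\rho^t,\qquad
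\|L'\|_F\le(1+\delta)\rho^t+(1-3\delta)\frac{\rho^t}\delta\le\frac{\rho^{t+1}}\delta-\frac{\rho^t}2 .
\]
Together with \eqref{e:noise}, this shows that $(B',L')$ satisfies the convex constraints of Line~\ref{line:feas} with inverse-polynomial slack. So the ellipsoid method finds a feasible point in polynomial time. Moreover, the error $E_t:=B_{t+1}+L_{t+1}-MU_t$ satisfies
\begin{equation}\label{e:E}
\|E_t\|_{\max}\le2\tau\rho^t,\qquad\|E_t\|_\op\le4\rho^t/\delta .
\end{equation}

\emph{The signal persists.} Let $j$ attain the minimum in \eqref{e:N}, and put $m:=m_j(v)$. Let $g$ be $v$ restricted to its $j$ largest entries and divided by $m$. Then
\[
\|g\|_2=1,\qquad\ip vg=m,\qquad\|g\|_1\le m/v_{(j)}.
\]
By \eqref{e:N}, we can write $v=y+e$ with $\|y\|_1\le\sqrt N\,v_{(j)}$ and $\|e\|_2\le cm$. Since $c\le\delta^2/16$, \eqref{e:E} gives
\[
|v^\top E_tg|\le\|y\|_1\|E_t\|_{\max}\|g\|_1+\|e\|_2\|E_t\|_\op\le m\rho^t\Big(2\tau\sqrt N+\frac{4c}\delta\Big)\le\frac{m\delta\rho^t}2 .
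\]
We have $v^\top U_0g=m$ and $v^\top U_{t+1}g=\lambda\,v^\top U_tg+v^\top E_tg$, where $\lambda\ge1$ and $U_T:=B_T+L_T$. By induction,
\[
v^\top U_Tg\ge m-\frac{m\delta}2\sum_{t<T}\rho^t\ge\frac m2 .
\]
Also $m\ge v_{(j)}\ge\|y\|_1/\sqrt N\ge1/(2\sqrt N)$. On the other hand, $\|U_T\|_\op\le2\rho^T/\delta<1/(4\sqrt N)$. This is a contradiction. So the list contains a good vector, and Lemma~\ref{l:select} applies.
\end{proof}

Algorithm~\ref{a:matrix} uses its samples only to estimate polynomially many quantities $\E[\ip ux\ip{u'}x]$. After truncation at a logarithmic level, these are queries to $\VSTAT(\widetilde O(N/\gamma^4))$. Both halves of Theorem~\ref{t:inf2} therefore hold in the statistical query model.

\subsection{Separating the two models}

We need one upper bound for Model~\ref{m:spiked}. It is a version of the energy profile bound of \cite{XWE25}, and Appendix~\ref{app} gives a short proof.

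\begin{proposition}\label{p:spiked}
Under Model~\ref{m:spiked}, suppose $m_s(v)\ge0.99$ and $R\ge\max_{j\le s}j/m_j(v)^4$. Given $s$ and $R$, an algorithm succeeds using $n=O(R\gamma^{-2}\log d\,\log(2s))$ samples and $O(nd)$ time.
\end{proposition}

\begin{corollary}\label{c:sep}
Fix $\alpha\in(0,1)$ and define $a$ by $m_j(a)^2=(j/s)^{1-\alpha}$. Let $d$ and $\gamma$ be as in Theorem~\ref{t:pc}. On $\calV(a)$, a polynomial-time algorithm succeeds under Model~\ref{m:spiked} with $\widetilde O(\gamma^{-2}s^{\max\{1,2-2\alpha\}})$ samples. Under Model~\ref{m:general} and Conjecture~\ref{c:pc}, the polynomial-time sample complexity is $\widetilde\Theta(\gamma^{-2}s^{2-\alpha})$.
\end{corollary}
\begin{proof}
We have $\max_jj/m_j(a)^4=\max\{s,s^{2-2\alpha}\}$ and $s/a_1^2=s^{2-\alpha}$. Apply Proposition~\ref{p:spiked} and Theorems~\ref{t:pc} and~\ref{t:oja}.
\end{proof}

For statistical query algorithms the separation holds at constant gap, including the gap $0.1$ used in \cite{KSTZ26}. A faint tail makes it quadratic.

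\begin{corollary}\label{c:quad}
Define $a$ by $m_j(a)^2=\sqrt{j/s}$, and let $d=s^5$ with $s$ large. Consider the permutations of one of the following two vectors, padded with zeros.
\begin{enumerate}
\item $v=a$, with $\gamma=0.1$.
\item $v=(\sqrt{1-\epsilon^2}\,a,\ \frac\epsilon s\mathbf 1_{s^2})$, with $\epsilon=1/\log s$ and $\gamma=1/1600$.
\end{enumerate}
In both cases, $\widetilde O(s)$ samples suffice in polynomial time under Model~\ref{m:spiked}, and by exhaustive search under Model~\ref{m:general}. Under Model~\ref{m:general}, an algorithm making polynomially many queries to $\VSTAT(n)$ needs $n=\widetilde\Omega(s^{3/2})$ in the first case and $n=\widetilde\Omega(s^2)$ in the second.
\end{corollary}
\begin{proof}
Proposition~\ref{p:spiked} applies with $R=O(s)$. Under Model~\ref{m:general}, a permuted copy of $a$ is an $s$-sparse unit vector with quadratic form $\lambda_1-o(1)$. By Fact~\ref{f:subexp} and a net argument, $O(s\log d)$ samples estimate all $s$-sparse quadratic forms within $\delta$. So exhaustive search succeeds.

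For the lower bounds, note that $\frac12(js)^{-1/2}\le a_j^2\le(js)^{-1/2}$. In particular $a_1=s^{-1/4}$ and $\|a\|_1^2\ge s/2$.

In the first case, let $F$ be $\frac19$ times the matrix \eqref{e:ranktwo}. Since $\|v-w\|_2^2=s/\|v\|_1^2-1\le1$, we have $\|F\|_\op\le\frac19$. Also $\|F\|_{\max}\le s^{-3/4}$. The covariance $0.9(I+F_\pi)$ has $\lambda_1=1$ and $\lambda_2=0.9$. Apply Lemma~\ref{l:sq}.

In the second case we bound $N_{1/2}(v)$. If $m_j(v)\le\epsilon$, testing against the indicator of the tail gives $\Lambda_v(m_j(v)/2)\ge\epsilon s/2$, and $v_{(j)}\le1$. If $m_j(v)>\epsilon$, then $v_{(j)}\le1/(\epsilon\sqrt s)$, and testing against the indicator of the head gives $\Lambda_v(\frac12)\ge\sqrt s/6$. Hence $N_{1/2}(v)\ge\epsilon^2s^2/36$. Apply Theorem~\ref{t:sq}.
\end{proof}

The second family also shows what Algorithm~\ref{a:matrix} gains. Take $\epsilon=s^{-1/8}$ and constant $c$. The first $j$ with $cm_j(v)\ge\epsilon$ has $\Lambda_v(cm_j(v))\le\sqrt s$ and $v_{(j)}=\Omega(1/(\epsilon\sqrt s))$, so $N_c(v)=O(s^{7/4})$. For this vector, both $\|v\|_1^2/\|v\|_\infty^2$ and $\Lambda_v(c/2)^4$ are $\Omega(s^2)$.

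Two questions remain. We do not know whether the rate $N_c(v)$ can be attained without convex programming. We also do not know whether its optimality for every $v$ follows from Conjecture~\ref{c:pc}.

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{p:spiked}]
Write $m_j:=m_j(v)$. Let $\tau:=\gamma/(200\sqrt R)$, so that $\tau\le\gamma m_j^2/(200\sqrt j)$ for all $j\le s$. Each round uses a fresh batch of $C\tau^{-2}\log d$ samples. By Fact~\ref{f:subexp}, with probability $0.99$ all estimates below have entrywise error at most $\tau$.

Start with $u:=e_i$, where $i$ maximizes $\widehat\Sigma_{ii}$. Then $\theta v_i^2\ge\theta m_1^2-2\tau$, so $|\ip uv|\ge m_1/2$.

Suppose $u$ is a unit vector with $|\ip uv|\ge m_j/2$, and let $j':=\min\{2j,s\}$. Apply the soft threshold $z\mapsto\mathrm{sign}(z)(|z|-\tau)_+$ entrywise to $(\widehat\Sigma-\lambda I)u$, which estimates $\theta\ip uvv$. Write the result as $\theta\ip uv\,y$. Each $y_l$ lies between $0$ and $v_l$, and
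\[
|y_l-v_l|\le\frac{4\tau}{\gamma m_j}\le\frac{m_j}{50\sqrt j}.
\]
Therefore
\[
\frac{\ip yv}{\|y\|_2}\ge\|y\|_2\ge m_{j'}-\frac{\sqrt{2j}\,m_j}{50\sqrt j}\ge0.97\,m_{j'} .
\]
Replace $u$ by the normalized thresholded vector. After $\lceil\log_2s\rceil+1$ rounds, $|\ip uv|\ge0.97\,m_s>\sqrt{0.9}$.
\end{proof}

\end{document}
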